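# Unimodality and Global Optimality in Minimum-Landing-Error Powered-Descent Guidance with Free Parachute Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex powered-descent guidance selects the time of flight by a line search. Its global optimality therefore depends on the cost being unimodal in that time, a property supported so far by simulation. In this paper, unimodality is proven when guidance may also advance the moment of parachute release. The model has uniform gravity, exact mass depletion, two-sided bounds on thrust magnitude, and a glide slope that may be active on any set of times. The parachute velocity is assumed constant and steeper than the glide slope, and one explicit inequality is imposed on the mass ratio, thrust-to-weight ratio, and descent angle. The standard Mars lander example satisfies it at all descent angles of at least 16 deg. Under these assumptions, landing error and fuel are unimodal in the time of flight, the set of reachable landing sites is convex, and the nondegenerate maximum principle is sufficient for global optimality. The optimal trajectory is unique and obeys the nonconvex thrust bounds. The same search solves the classical problem with a prescribed release point whenever that point is not below the optimal release altitude.

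## Nomenclature

| | | |
|---|---|---|
| $C(T)$ | = | initial relative positions from which landing in time $T$ is possible |
| $e_1$, $g$ | = | upward unit vector, magnitude of gravity |
| $F$, $J$ | = | minimum fuel, minimum squared landing error |
| $H$ | = | Hamiltonian |
| $K$, $K^*$ | = | glide-slope cone, its dual cone |
| $m$ | = | mass |
| $p$, $f$, $b$ | = | primer vector, its norm, its initial slope |
| $q$ | = | landing site |
| $R$, $S$ | = | mass ratio $m_{\rm wet}/m_{\rm dry}$, $\ln R$ |
| $r_0$, $v_0$ | = | last permitted release point, parachute velocity |
| $T$ | = | time of flight |
| $u$, $\sigma$ | = | thrust acceleration, its slack variable |
| $x$ | = | position relative to the landing site |
| $\gamma$, $\chi$ | = | glide-slope angle, parachute descent angle |
| $\kappa$ | = | thrust-to-weight ratio $\rho_2/(m_{\rm wet}g)$ |
| $\nu$, $\xi$ | = | upstream direction $-v_0/\lVert v_0\rVert$, release distance along it |
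| $\rho_1$, $\rho_2$ | = | lower and upper thrust bounds |

## I. Introduction

A Mars lander that drifts on its parachute may be unable to reach its target with the fuel on board. Its guidance must then find, within seconds, the closest site that it can reach. Blackmore, Açıkmeşe, and Scharf [1] formulated this *minimum-landing-error* problem. Building on the lossless convexification of [2], they solved it by a golden search over the time of flight, with one second-order cone program (SOCP) for each trial time.

Golden search is guaranteed to find a global minimum when the cost is unimodal. In [1] this property was tested on sample initial conditions, and the upper end of the search interval was initialized heuristically. The tutorial [3] justifies the same search by citing [1].

Much of the subsequent theory concerns the thrust relaxation, for example with pointing constraints [4] or active state constraints [5]. Leparoux, Hérissé, and Jean [6] showed that optimal thrust under a glide-slope constraint has the form max–min–max or max–singular–max. This is a necessary condition and does not compare different flight times. Kamath et al. [7] obtain the globally optimal horizon of a discrete-time polytopic model by precomputing a controllable set for every horizon. Leomanni, Costante, and Ferrante [8] give conditions under which minimum-time control of an integrator chain is quasiconvex. Convex relaxations of time scaling appear in [9,10], with tightness in [10] assessed empirically. Lu [11] selects the start of powered descent online by numerical prediction. To our knowledge, unimodality has not been proven for fuel-limited landing in three dimensions.

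In this paper, we prove it for the problem in which the parachute may be released at a given point or at any earlier point of a straight, constant-velocity descent. Under Assumption 1, an explicit condition on the vehicle and the descent angle, we show the following:

1) Landing error and fuel are unimodal in the time of flight, and the set of reachable landing sites is convex (Theorem 1).

2) A trajectory that satisfies the maximum principle with nondegenerate multipliers is the unique global optimum (Theorem 2).

3) Line searches on explicit intervals solve the nonconvex problem, with no restriction on glide-slope contacts. They also solve the problem of [1] whenever its release point is at or above the optimal release altitude (Theorem 3).

We do not claim that the cost is unimodal when the release point is held fixed. At or above the optimal altitude, Theorem 3 makes that property unnecessary. Below it, an earlier release would have been strictly better, and our results give only a lower bound on the cost.

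The main difficulty is that flight time and mass both enter the dynamics nonconvexly. We compare two trajectories by dilating time and position together, which preserves velocity and the glide-slope cone; a related scaling is used in [8]. The comparison leaves a quadratic remainder, and the freedom to release early determines its sign. We also use the observation of [6] that glide-slope contacts preserve convexity of the primer norm.

Section II reviews the model, and Sec. III states the problem. Section IV gives the algorithm and the main results, followed by a variant that needs no line search. Section V evaluates the assumption for a Mars lander, and Sec. VI concludes.

## II. Review of Minimum-Landing-Error Guidance

The target is the origin, and the ground is the plane $e_1\cdot r=0$. Let $q$ be the landing site and $x=r-q$ the position relative to it. For $0\le\gamma<\pi/2$, define

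$$K=\{x:\ e_1\cdot x\ge\tan\gamma\,\|x-(e_1\cdot x)e_1\|\},\qquad K^*=\{n:\ n\cdot x\ge0\ \ \forall x\in K\}$$

A *descent* of duration $T$ is a solution, with measurable controls $(u,\Gamma)$, of

$$\ddot x=u-ge_1,\qquad \dot m=-\alpha\Gamma,\qquad \|u\|\le\sigma\triangleq\Gamma/m,\qquad 0<\rho_1\le\Gamma\le\rho_2 \tag{1}$$

$$x(t)\in K,\quad \dot x(0)=v_0,\quad x(T)=\dot x(T)=0,\quad m(0)=m_{\rm wet},\quad m(T)\ge m_{\rm dry} \tag{2}$$

where $0<m_{\rm dry}<m_{\rm wet}$ and $v_0\neq0$. We say that the descent *starts at* $x(0)$. It is *tight* if $\|u\|=\sigma$ almost everywhere (a.e.). Tight descents are the physical trajectories, whose thrust $mu$ satisfies $\rho_1\le\|mu\|\le\rho_2$. General descents form the relaxation of [1,2]. We choose the unit of velocity so that $\alpha=1$.

*Problem 1 (prescribed release [1]).* Among tight descents with $x(0)=r_0-q$ and $e_1\cdot q=0$, minimize first $\|q\|$ and then the fuel $m_{\rm wet}-m(T)$.

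The times needed to burn all fuel at maximum and minimum thrust are

$$t_b=(m_{\rm wet}-m_{\rm dry})/\rho_2,\qquad t_{\max}=(m_{\rm wet}-m_{\rm dry})/\rho_1$$

Every duration lies between $\|v_0\|/(g+\rho_2/m_{\rm dry})$ and $t_{\max}$. After time is rescaled to $[0,1]$, every sequence of descents has a subsequence converging to a descent, uniformly in $(x,\dot x,m)$ and weak-* in $(u,\Gamma)$. All minima over descents below are therefore attained. We write $C(T)$ for the set of starting points of descents of duration $T$.

## III. Problem Statement with Free Parachute Release

Before release, the lander moves toward $r_0$ at the constant velocity $v_0$, which includes any steady wind. Let $\nu=-v_0/\|v_0\|$ and $\sin\chi=e_1\cdot\nu$. Release may occur at any point $r_0+\xi\nu$ with $\xi\ge0$. Placing $r_0$ on the ground leaves the release unrestricted. The solution can be flown provided it is computed before the lander passes the selected point.

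*Assumption 1.* The descent angle satisfies $\chi>\gamma$, and

$$k(R)\triangleq\frac{R-1}{\ln R}-1<\Big(1-\frac1\kappa\Big)\sin\chi \tag{3}$$

This assumption is in force in Secs. IV.A–IV.C. It implies $\nu\in\operatorname{int}K$ and $\kappa>1$, which are the only parts of it used in Lemmas 1–3 and 5. Since $k$ is increasing, it remains valid when $m_{\rm dry}$ is increased.

Each $z\in\mathbb R^3$ has a unique representation

$$z=r_0+\xi(z)\nu-q(z),\qquad e_1\cdot q(z)=0$$

and $\xi$ and $q$ are affine in $z$. For a descent, they are evaluated at $x(0)$.

*Problem 2 (free release).* Among tight descents with $\xi\ge0$, minimize first $\|q\|$ and then the fuel.

A closed convex set $Z$ is called *upstream* if $Z+\mathbb R_+\nu\subset Z$. The main example is

$$Z_d=\{z:\ \xi(z)\ge0,\ \|q(z)\|\le d\}$$

## IV. Globally Optimal Guidance Algorithm

### A. Algorithm Description

*Problem 3 (relaxed fixed-time problems).* Over descents of duration $T$, compute

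$$\Xi(T)=\min(-\xi),\qquad J(T)=\min_{\xi\ge0}\|q\|^2,\qquad F(T)=\min_{x(0)\in Z_0}\,[m_{\rm wet}-m(T)]$$

An empty minimum is $+\infty$. Let $t_u$ be the largest $T\in[0,t_{\max}]$ with $\|gTe_1-v_0\|\le S$.

**Algorithm 1. Prioritized guidance with free release**

1) If $t_u$ does not exist or $t_u<t_b$, return `infeasible`. Minimize $\Xi$ on $[t_b,t_u]$. If the minimum is positive, return `infeasible`.

2) Minimize $J$ on $[t_b,t_u]$. If the minimum is positive, return the minimizing descent.

3) Otherwise minimize $F$ on $(0,t_u]$ and return the minimizing descent.

Each minimization is a golden search. Steps 1 and 2 each supply a time at which the next function is finite. That time identifies the side on which any infeasible trial time lies.

### B. Comparison of Flight Times

We need five lemmas. The first collects elementary constructions.

*Lemma 1.*

a) Suppose a descent has $m(T)>m_{\rm dry}$, and let $0<T'-T\le(m(T)-m_{\rm dry})/\rho_2$. Then a nontight descent of duration $T'$ starts at $x(0)$. Another descent of duration $T'$ has larger $\xi$ and, if $q\ne0$, smaller $\|q\|$. In particular, this applies whenever $T<T'\le t_b$.

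b) $C(T)$ is convex for $T\le t_b$.

c) Every descent has $T\le t_u$. For each $T\in[t_b,t_u]$ there is a descent with $\|u\|=\sigma\|gTe_1-v_0\|/S$.

*Proof:* a) Translate the descent by a small $w\in K$. Append a straight rest-to-rest motion from $w$ to $0$, with $\Gamma=\rho_2$. This is feasible and nontight because $\kappa>1$. Take $w=0$ for the first claim. For the second, take $w=\varepsilon(\nu+\delta q)$ with $\varepsilon,\delta>0$ small.

b) Replacing $\Gamma$ by $\rho_2$ does not decrease $\sigma$ and respects the fuel limit. With this mass history fixed, the constraints are convex.

c) The first claim follows from $\int u=gTe_1-v_0$ and $\int\sigma\le S$. For the second, use $\Gamma=\rho_1$ and then $\Gamma=\rho_2$, switching so that $m(T)=m_{\rm dry}$. Then $s(t)=\int_0^t\sigma$ is convex, and so $s(t)/S\le t/T$. Set $u=\sigma(gTe_1-v_0)/S$, which is allowed because $\|gTe_1-v_0\|$ increases with $T$. We obtain

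$$-\dot x=(1-s/S)\|v_0\|\nu+g(t-Ts/S)e_1\in K$$

Hence $\dot x(T)=0$ and $x(t)=-\int_t^T\dot x\in K$. □

We next state the maximum principle in the form required. A *multiplier* for a descent is a triple $(p,\theta,H)$ with $(p,\theta)\not\equiv0$. Here $p:[0,T)\to\mathbb R^3$ is bounded, locally Lipschitz, and affine near $0$ with slope $b$; the function $\theta:[0,T]\to\mathbb R$ is Lipschitz; and $H$ is a constant. With

$$f=\|p\|,\qquad \phi=(f-\theta)/m,\qquad \psi=\Gamma\phi=\sigma(f-\theta)$$

the following must hold:

M1) $\ddot p$ is a locally finite $K^*$-valued measure, $p\cdot\ddot p\ge0$, and $f$ is convex.

M2) $p\cdot u=\sigma f$ and $\psi=\max(\rho_1\phi,\rho_2\phi)$ a.e.

M3) $\dot\theta=\psi$, $\ \theta(T)\ge0$, and $\theta(T)(m(T)-m_{\rm dry})=0$.

M4) $\psi-ge_1\cdot p-\dot p\cdot\dot x=H$ a.e.

M5) For every $y:[0,T]\to K$ with Lipschitz derivative and $y(T)=\dot y(T)=0$,

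$$\int_0^Tp\cdot\ddot y\,dt\ \ge\ b\cdot y(0)-p(0)\cdot\dot y(0)$$

with equality for $y=x$.

The multiplier *supports* a set $Z$ if $x(0)\in Z$ and $b\cdot(z-x(0))\ge0$ for all $z\in Z$. If $Z$ is upstream, this implies $b\cdot\nu\ge0$.

*Lemma 2.* Let $E=Z\times[T_1,T_2]$ with $Z$ closed and convex. Call a descent admissible if $(x(0),T)\in E$, and assume that one exists. Suppose that either

i) $\Phi(z,T)$ is convex and $C^1$, and its minimum over admissible descents exceeds $\inf_E\Phi$; or

ii) $\Phi=0$, and every admissible descent has $m(T)=m_{\rm dry}$.

Then some admissible descent minimizing $\Phi$ has a multiplier such that, for some $\lambda_0\ge0$ and all $(z,T')\in E$,

$$b\cdot(z-x(0))-H(T'-T)\ge\lambda_0[\Phi(x(0),T)-\Phi(z,T')] \tag{4}$$

*Proof:* See the Appendix. □

Fix a descent and a multiplier. Being bounded and convex, $f$ extends to an absolutely continuous function on $[0,T]$. By M2 we may regard $\psi$ as continuous. Put

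$$D=b\cdot x(0),\qquad \zeta=-p(0)\cdot v_0,\qquad P=g\int_0^Te_1\cdot p\,dt$$

The equality in M5 and an integration by parts give $\int_0^T\dot p\cdot\dot x\,dt=-D$. Using M2 and M4, we obtain

$$\int_0^T\sigma f\,dt-P=D+\zeta,\qquad \int_0^T\psi\,dt-P=HT-D \tag{5}$$

Differentiation gives $\dot\phi=\dot f/m$, so $\phi$ is first nonincreasing and then nondecreasing. Suppose that $\min\phi\le0$. This is automatic when $T>t_b$, since $\phi>0$ forces $\Gamma=\rho_2$. Then $\{\phi\le0\}$ is an interval $[t_1,t_2]$. Outside it we have $\Gamma=\rho_2$ and $\dot\psi=\sigma\dot f$, with $\dot f\le0$ before $t_1$ and $\dot f\ge0$ after $t_2$. Define

$$A=\int_0^{t_1}|\dot f|\,\sigma^2t^2\,dt,\qquad B=-\int_{t_1}^{t_2}\psi\,dt,\qquad M=2D-A-B \tag{6}$$

Both $A$ and $B$ are nonnegative.

*Lemma 3.* Suppose that $\min\phi\le0$. Let a second descent, marked by tildes, have duration $\lambda T$. If $0<\lambda\le1$, then

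$$b\cdot(\tilde x(0)-x(0))\le\lambda(\lambda-1)HT-\tfrac12(\lambda-1)^2M \tag{7}$$

As $\lambda\downarrow1$, Eq. (7) holds with an added term $O((\lambda-1)^3)$ that does not depend on the second descent.

If $\lambda=1$ and equality holds in Eq. (7), then $p\cdot\tilde u=\tilde\sigma f$ a.e. If, in addition, $f$ is constant on no interval, the two descents coincide.

*Proof:* Let $\omega(t)=\tilde m(\lambda t)/m(t)$, so that $\omega(0)=1$ and $(\ln\omega)^{\textstyle\cdot}=\sigma-\lambda\tilde\sigma$. Quantities with tildes are evaluated at $\lambda t$. Apply M5 to $y(t)=\tilde x(\lambda t)/\lambda$, use $p\cdot\tilde u\le\tilde\sigma f$, and subtract the first identity in Eq. (5). This gives

$$\frac{b\cdot\tilde x(0)}{\lambda}-D\le W-(\lambda-1)P,\qquad W=-f(T)\ln\omega(T)+\int_0^T\dot f\ln\omega\,dt \tag{8}$$

We estimate $W$ on the three arcs.

On $[0,t_1]$, the bound $\tilde m\ge m_{\rm wet}-\lambda\rho_2t$ gives $\omega\ge1+(1-\lambda)\sigma t$. Recall that $\dot f\le0$ there and that $\ln(1+a)\ge a-a^2/2$ for $a\ge0$. For $\lambda\le1$, it follows that

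$$\int_0^{t_1}\dot f\ln\omega\le(1-\lambda)\int_0^{t_1}t\dot\psi+\tfrac12(\lambda-1)^2A=(\lambda-1)\int_0^{t_1}\psi+\tfrac12(\lambda-1)^2A \tag{9}$$

On $[t_1,t_2]$, write $\dot f=m\dot\phi$ and integrate by parts. The boundary term at $t_1$ vanishes, because either $t_1=0$ or $\phi(t_1)=0$. By M2, $\phi\tilde\Gamma\le\psi\le0$. Also $\ln\omega-1+\lambda/\omega\ge\ln\lambda$ for every $\omega>0$. Hence

$$\int_{t_1}^{t_2}\dot f\ln\omega=(m\phi\ln\omega)(t_2)+\int_{t_1}^{t_2}\phi\Big[\Gamma(\ln\omega-1)+\frac{\lambda\tilde\Gamma}{\omega}\Big]\le(m\phi\ln\omega)(t_2)-B\ln\lambda \tag{10}$$

If $t_2=T$, this boundary term and $-f(T)\ln\omega(T)$ sum to $-\theta(T)\ln\omega(T)$, which is nonpositive by M3.

If $t_2<T$, the boundary term is zero. Moreover, $\theta(t_2)=f(t_2)\ge0$ and $\dot\theta>0$ afterward, so $\theta(T)>0$. Thus $m(T)=m_{\rm dry}$ and $\omega(T)\ge1$. On $[t_2,T]$,

$$\tilde m(\lambda t)\le\tilde m(\lambda T)+\lambda\rho_2(T-t)\le\omega(T)\,[m_{\rm dry}+\lambda\rho_2(T-t)] \tag{11}$$

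Therefore $\ln\omega(t)\le\ln\omega(T)+(\lambda-1)\sigma(t)(T-t)$. Since $\dot f\ge0$ there,

$$-f(T)\ln\omega(T)+\int_{t_2}^T\dot f\ln\omega\le-f(t_2)\ln\omega(T)+(\lambda-1)\int_{t_2}^T(T-t)\dot\psi\le(\lambda-1)\int_{t_2}^T\psi \tag{12}$$

Adding the estimates gives

$$W\le(\lambda-1)\int_0^T\psi+\tfrac12(\lambda-1)^2A+(\lambda-1-\ln\lambda)B$$

Substitute this in Eq. (8), use the second identity in Eq. (5), and multiply by $\lambda$:

$$b\cdot\tilde x(0)-D\le\lambda(\lambda-1)HT-(\lambda-1)^2D+\tfrac\lambda2(\lambda-1)^2A+\lambda(\lambda-1-\ln\lambda)B$$

For $\lambda\le1$ we have $-\ln\lambda\le(\lambda^{-1}-\lambda)/2$, which is equivalent to $\lambda(\lambda-1-\ln\lambda)\le(\lambda-1)^2/2$. This proves Eq. (7). The restriction $\lambda\le1$ was used only in Eq. (9) and in this last step. As $\lambda\downarrow1$, both hold up to $O((\lambda-1)^3)$ by Taylor expansion.

If $\lambda=1$ and equality holds, every estimate above is an equality. In particular, $p\cdot\tilde u=\tilde\sigma f$ a.e. If $f$ is constant on no interval, then $\dot f<0$, $\psi<0$, and $\dot f>0$ a.e. on the three arcs, respectively. Equality in Eqs. (9–12) then forces $\omega=1$ on each arc. Thus $\tilde\sigma=\sigma$, and $\tilde u=\sigma p/f=u$ a.e. □

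The next lemma gives the sign of the quadratic term.

*Lemma 4.* If $\min\phi\le0$, $H\ge0$, and $b\cdot\nu\ge0$, then $M>0$.

*Proof:* Subtracting the identities in Eq. (5) gives $2D=\int_0^T\sigma\theta-\zeta+HT$. On $[t_1,t_2]$ we have $\sigma\theta+\psi=\sigma f$, and so

$$M=\int_0^T\sigma\min(\theta,f)\,dt-\zeta+HT-A \tag{13}$$

Let $f_*=\min f$ and $s(t)=\int_0^t\sigma$. By M1, $\nu\cdot p$ is convex. Its initial slope is $b\cdot\nu\ge0$, so it is nondecreasing and $\nu\cdot p(0)\le f_*$. Also $s(T)\ge\nu\cdot\int_0^Tu$. These two facts give

$$\zeta\le f_*\|v_0\|,\qquad s(T)\ge\|v_0\|+gT\sin\chi \tag{14}$$

Furthermore, $\min(\theta,f)\ge f_*$ on $[t_1,T]$, because on the last arc $\theta$ increases from $f(t_2)$.

First let $t_1=0$. Then $A=0$ and

$$M\ge\int_0^T\sigma[\min(\theta,f)-f_*]\,dt+f_*gT\sin\chi+HT$$

If $M\le0$, then $H=0$ and $\min(\theta,f)\equiv0$. There is then no last arc, since $f>\theta>0$ on such an arc. Thus $f\equiv0$, and M4 gives $\psi\equiv0$ and $\theta\equiv0$. This contradicts $(p,\theta)\not\equiv0$.

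Now let $t_1>0$, and put $s_1=s(t_1)$ and $f_1=f(t_1)=\theta(t_1)$. Integration by parts gives $\int_0^{t_1}\sigma\theta=s_1f_1-\int_0^{t_1}s\psi$. Set $L=A+\int_0^{t_1}s\psi$. From Eqs. (13) and (14) and $s_1\ge gt_1$,

$$M\ge(f_1-f_*)s_1+f_*gT\sin\chi+HT-L\ \ge\ (gf_1+H)\,t_1\sin\chi-L \tag{15}$$

We bound both terms by multiples of $\psi(0)>0$. Let $\sigma_0=\rho_2/m_{\rm wet}=\kappa g$. By M4 at $t=0$ and $b\cdot v_0\le0$,

$$\psi(0)\le H+gf(0)=H+g\theta(0)+\psi(0)/\kappa$$

Since $\theta(0)\le f_1$, this yields

$$gf_1+H\ge(1-1/\kappa)\,\psi(0) \tag{16}$$

On the first arc, $\sigma=\sigma_0e^{s}$, $\ \sigma_0t=1-e^{-s}$, and $\psi(t)=\int_t^{t_1}\sigma|\dot f|$. By Fubini's theorem,

$$L=\int_0^{t_1}\sigma|\dot f|\Big[\sigma t^2+\int_0^ts(\tau)\,d\tau\Big]dt=\frac1{\sigma_0}\int_0^{s_1}|\dot f|\,(e^s-1-se^{-s})\,ds$$

The factor $|\dot f|$ is nonincreasing, and $\int_0^{s_1}|\dot f|\,ds=\psi(0)$. The other factor is increasing, and its integral is

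$$(1-e^{-s_1})(e^{s_1}-1-s_1)=\sigma_0t_1s_1\,k(e^{s_1})$$

Chebyshev's integral inequality and $e^{s_1}\le R$ now give $L\le k(R)\,t_1\psi(0)$. With Eqs. (15), (16), and (3),

$$M\ge t_1\psi(0)\,[(1-1/\kappa)\sin\chi-k(R)]>0 \qquad\square$$

*Lemma 5.* $C(T)$ is convex for every $T$.

*Proof:* By Lemma 1 we may take $t_b<T\le t_u$. Assume first that $T<t_{\max}$ and $\|gTe_1-v_0\|<S$. For $z_0\notin C(T)$, apply Lemma 2 with $E=\mathbb R^3\times\{T\}$ and $\Phi=\|z-z_0\|^2$. Equation (4) gives $b=2\lambda_0(z_0-x(0))$.

Suppose that $b=0$. Then equality holds in Eq. (7) for the descent of Lemma 1c, which has $\|\tilde u\|<\tilde\sigma$. Lemma 3 gives $f\equiv0$. Hence $\dot\theta=-\sigma\theta$, and nontriviality gives $\theta>0$. Thus $\Gamma=\rho_1$ a.e. and $m(T)=m_{\rm dry}$, contrary to $T<t_{\max}$.

Therefore $b\cdot(z_0-x(0))>0$, whereas Eq. (7) gives $b\cdot(z-x(0))\le0$ on $C(T)$. So $C(T)$ is an intersection of half-spaces.

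In general, slightly decreasing $m_{\rm dry}$ makes both inequalities strict. By compactness, $C(T)$ is the intersection of the convex sets obtained in this way. □

### C. Unimodality and Global Optimality

Call a function of $T$ *strictly unimodal* if it is finite on an interval, attains its minimum on a subinterval, and is strictly monotone on each side of that subinterval.

*Theorem 1.* Let Assumption 1 hold.

a) For every upstream set $Z$, the set $\mathcal T(Z)=\{T:\ C(T)\cap Z\ne\emptyset\}$ is a compact interval or is empty.

b) Each of $\Xi$, $J$, and $F$ is strictly unimodal, unless it is identically $+\infty$.

c) The set of landing sites $q$ of descents with $\xi\ge0$, over all durations, is compact and convex.

*Proof:* a) Compactness follows from Sec. II. Suppose that $T_a<T_m<T_c$, where $T_a,T_c\in\mathcal T(Z)$ and $T_m\notin\mathcal T(Z)$. By Lemma 1a, $T_m>t_b$. Apply Lemma 2 with $E=Z\times[T_m,T_c]$ and $\Phi=T$. The minimizing duration satisfies $T>T_m$. Equation (4) then shows that $H\ge0$ and that the multiplier supports $Z$. By Lemma 4, $M>0$.

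Now take a descent of duration $T_a$ that starts in $Z$. The left side of Eq. (7) is nonnegative and the right side is negative, which is a contradiction.

b) Each sublevel set of $\Xi$ or $J$ has the form $\mathcal T(Z)$ with $Z$ upstream. So does each sublevel set of $F$, after $m_{\rm dry}$ is increased. By part a, it remains to show that none of these functions is finite and constant on an open interval $I$, except where $J=0$.

Suppose otherwise. For $\Xi$ and $J$, Lemma 1a gives $I\subset(t_b,\infty)$. For $F$, replace $m_{\rm dry}$ by $m_{\rm wet}-F$; the same inclusion then holds, because burning this fuel takes at least the new $t_b$.

Fix $T\in I$ and apply Lemma 2 with $T_1=T_2=T$. Use case i with $(Z,\Phi)=(\mathbb R^3,-\xi)$ for $\Xi$, case i with $(\{\xi\ge0\},\|q\|^2)$ for $J$, and case ii with $Z=Z_0$ for $F$. By Eq. (4), the multiplier supports the upstream set $\{z\in Z:\Phi(z)\le\Phi(x(0))\}$. Descents of every duration in $I$ start in this set, and for them the left side of Eq. (7) is nonnegative.

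If $H\ge0$, Lemmas 3 and 4 give a contradiction for $\lambda$ slightly below one. If $H<0$, Lemma 3 gives a contradiction for $\lambda$ slightly above one.

c) Let $Y=\bigcup_T(C(T)-\mathbb R_+\nu)$. A ground point $q$ is reachable exactly when $r_0-q\in Y$, so it suffices to show that $Y$ is convex. Let $\ell$ be a segment with endpoints in $Y$, and set

$$G=\{(T,z):\ z\in\ell\cap(C(T)-\mathbb R_+\nu)\}$$

The set $G$ is compact. Its projection on the time axis is $\mathcal T(\ell+\mathbb R_+\nu)$, an interval by part a. Its fibers over this interval are convex by Lemma 5. Hence $G$ is connected. Its projection on $\ell$ is connected and contains both endpoints, so $\ell\subset Y$. □

*Theorem 2.* Let Assumption 1 hold. Suppose a descent has a multiplier with $H=0$ that supports an upstream set $Z$. Then it is the only descent, of any duration, that starts in $Z$. It is tight, uses all of the fuel, and has a max–min–max thrust profile, in which some arcs may be absent.

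*Proof:* Suppose that $m(T)>m_{\rm dry}$, so that $\theta(T)=0$. The function $\theta/m$ has derivative $\sigma f/m\ge0$, and hence $\theta(0)\le0$. By M2 and M4,

$$\kappa g\,[f(0)-\theta(0)]=\psi(0)\le gf(0)$$

This forces $\theta(0)=0$. Then $\theta\equiv0$ and $f\equiv0$, a contradiction. Thus $m(T)=m_{\rm dry}$.

First suppose that $\min\phi\le0$. Lemma 4 gives $M>0$, so Lemma 3 excludes all other durations near $T$. By Theorem 1a, $\mathcal T(Z)=\{T\}$. Also $2D\ge M>0$, and so $b\ne0$.

If $f$ were constant on an interval, the identity $(f^2)''=2\|\dot p\|^2+2p\cdot\ddot p$ and M1 would give $\dot p=0$ there. Then $-b=\dot p-b\in K^*$. Since $\nu\in\operatorname{int}K$ and $b\ne0$, this would give $b\cdot\nu<0$, which is false. The equality case of Lemma 3 therefore proves uniqueness. Tightness and the thrust profile follow from M2.

Now suppose that $c=\min\phi>0$. Then $\Gamma=\rho_2$ a.e. and $T=t_b$. The triple $(p,\theta+cm,-c\rho_2)$ is also a multiplier, with $\min\phi=0$ and a negative Hamiltonian. Lemma 3 excludes slightly longer durations, and Theorem 1a then excludes all longer ones.

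If $f$ vanished on an interval, M4 for the original multiplier would give $\psi=0$ there, contrary to $c>0$. So $f>0$ a.e., and the descent is tight. Any descent of duration $t_b$ starting in $Z$ has $\tilde\sigma\le\sigma$, while M5 gives $\int p\cdot\tilde u\ge\int\sigma f$. Hence $\tilde u=u$ and $\tilde\sigma=\sigma$. Finally, a shorter descent would extend by Lemma 1a to a nontight one of duration $t_b$, which is impossible. □

Let $h^*$ denote the release altitude in the solution of Problem 2 when $r_0$ is moved along the parachute path to the ground. The next theorem shows, in particular, that this solution is unique.

*Theorem 3.* Let Assumption 1 hold, and let the minimizations in Algorithm 1 be exact.

a) The algorithm returns `infeasible` only if Problem 2 is infeasible. Otherwise it returns the unique solution of Problem 2, whatever the contacts of that trajectory with the glide slope.

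b) This solution has $\xi=0$ if and only if $e_1\cdot r_0\ge h^*$. In that case it is also the unique solution of Problem 1.

*Proof:* a) By Lemma 1, restricting steps 1 and 2 to $[t_b,t_u]$ does not change their minimum values. Thus step 1 returns `infeasible` exactly when no descent has $\xi\ge0$.

Otherwise, let $d$ be the least error among such descents, and let $F^*$ be the least fuel among descents starting in $Z_d$. Replace $m_{\rm dry}$ by $m_{\rm wet}-F^*$. Apply case ii of Lemma 2 to $Z_d$, with all possible durations in the interior of $[T_1,T_2]$. Equation (4) gives a multiplier with $H=0$ that supports $Z_d$. By Theorem 2, the relaxed prioritized problem has exactly one solution, and this solution is tight. It is therefore the unique solution of Problem 2.

If $d>0$, Lemma 1a shows that every descent starting in $Z_d$ uses all of the original fuel, so step 2 returns this solution. If $d=0$, step 3 returns it.

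b) If $e_1\cdot r_0<h^*$, the unrestricted solution is feasible for Problem 2. It is then the solution, and it has $\xi>0$.

Conversely, suppose the solution has $\xi>0$. Then $x(0)\pm\varepsilon\nu\in Z_d$ for small $\varepsilon$, and so $b\cdot\nu=0$. The multiplier thus supports the upstream set $\{z:\|q(z)\|\le d\}$. By Theorem 2, no other descent has error at most $d$ and fuel at most $F^*$. The unrestricted solution satisfies both bounds: $F^*$ is the entire fuel load if $d>0$, and the fuel bound follows from optimality if $d=0$. The two solutions coincide, and $h^*>e_1\cdot r_0$.

The last claim holds because Problem 1 is the restriction of Problem 2 to $\xi=0$. □

*Remark 1.* Placing the target at any reachable site and applying Theorem 3a shows that the set in Theorem 1c is also the set reachable by tight descents. The selected site is the projection of the target on this convex set. Moving the target by a distance $\delta$ therefore moves the selected site by at most $\delta$.

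*Remark 2.* The conditions $H=0$ and support of $Z_{\|q\|}$ are the transversality conditions for minimum landing error. For a minimum-fuel extremal, take $m_{\rm dry}$ equal to its final mass. The Appendix arguments for M1–M5 also apply with $\varepsilon=0$. Thus, under Assumption 1, any extremal of the free-release problem with $(p,\theta)\not\equiv0$ is globally optimal, however it was computed.

*Remark 3.* Each golden search brackets a minimizing time to within $\delta$ in $O(\log(t_u/\delta))$ evaluations of Problem 3. Our results concern the exact continuous-time model. The SOCP of [1] approximates a fixed-time problem by Taylor expansion and discretization, and those errors are not analyzed here.

### D. Removing the Line Search Under Acceleration Bounds

Suppose the bounds on $\Gamma$ are replaced by $0<a_1\le\sigma\le a_2$, with $a_2>g$. The fuel limit remains $\int\sigma\le S$. The choice $a_1=\rho_1/m_{\rm dry}$, $a_2=\rho_2/m_{\rm wet}$ is conservative for Eq. (1). In this model, release and flight time can be optimized in one convex program. We use the relaxation $w^2\le\Theta$ of the squared flight time, as in [9], and show that free release makes it exact.

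*Problem 4 (single cone program).* Over scalars $w,\Theta$ and functions $y,U,\Sigma$ on $[0,1]$, minimize $\|q(y(0))\|$ subject to

$$y''=U-\Theta ge_1,\qquad \|U\|\le\Sigma,\qquad a_1\Theta\le\Sigma\le a_2\Theta,\qquad \int_0^1\Sigma\le Sw,\qquad w^2\le\Theta$$

$$y\in K,\qquad y'(0)=wv_0,\qquad y(1)=y'(1)=0,\qquad \xi(y(0))\ge0$$

Let $t_*>0$ solve $\|gt_*e_1-v_0\|=a_2t_*$. Any landing has $T\ge t_*$, and hence requires $a_2t_*\le S$.

*Theorem 4.* Suppose that $\chi>\gamma$ and $a_2t_*\le S$. Then Problem 4 has exactly the same feasible landing sites as the relaxed acceleration-bounded model with $\xi\ge0$ and free flight time.

*Proof:* A trajectory of duration $T$ gives a feasible point with $y(\tau)=x(T\tau)$, $w=T$, and $\Theta=T^2$.

Conversely, given a feasible point, let $T=\sqrt\Theta$ and $c=w/T\in[0,1]$. The curve $y(t/T)$ satisfies the acceleration bounds, starts with velocity $cv_0$, and has $\int\sigma\le cS$. If $\Theta=0$, then $y\equiv0$; take $c=0$ and omit this arc.

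Precede the curve by an arc of duration $(1-c)t_*$ with $u=ge_1-v_0/t_*$ and $\sigma=a_2$. This arc slows the lander from $v_0$ to $cv_0$ along $y(0)+\mathbb R_+\nu\subset K$. It adds at most $(1-c)S$ to $\int\sigma$. The combined trajectory is feasible, has the same $q$, and has no smaller $\xi$. □

## V. Mars Landing Example

The lander of [1] has $g=3.7114$ m/s², $m_{\rm wet}=1905$ kg, $m_{\rm dry}=1505$ kg, $\alpha=4.53\times10^{-4}$ s/m, $\rho_1=4972$ N, $\rho_2=13{,}260$ N, and $\gamma=4$ deg. These values give

$$R=1.266,\qquad k(R)=0.1277,\qquad \kappa=1.875$$

Equation (3) becomes approximately $\sin\chi>0.274$. Assumption 1 therefore holds for all $\chi\ge16$ deg, at any speed and any offset from the target. This allows a horizontal drift of more than three times the descent rate. For comparison, a vehicle with $\kappa=3$ descending at 70 deg satisfies Eq. (3) for all $R\le2.4$.

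The two example velocities of [1] have $\chi=36.9$ and $34.9$ deg. The intervals $[t_b,t_u]$ are $[66.6,\,117.4]$ s and $[66.6,\,116.9]$ s, respectively. Thirteen golden-section reductions shorten either to less than 0.1 s. We have not computed $h^*$ for these cases.

## VI. Conclusions

When the parachute may be released early along a constant-velocity descent and Assumption 1 holds, the time-of-flight search in minimum-landing-error guidance has no false minima. The reachable landing sites form a convex set, the optimal trajectory is unique and satisfies the nonconvex thrust bounds, and the nondegenerate maximum principle certifies global optimality. The same search solves the prescribed-release problem at or above the optimal release altitude. Prescribed release below that altitude, pointing constraints, and aerodynamic forces during powered flight are not covered.

## Appendix: Existence of Multipliers

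Every descent ends at the apex of $K$, where the state-constrained maximum principle can degenerate. We avoid this by lowering the cone and passing to a limit.

*Proof of Lemma 2:* Replace $K$ by $K-\varepsilon e_1$. Minimize $\Phi$ in case i and $-m(T)$ in case ii. Minimizers exist by compactness. Along a sequence $\varepsilon\downarrow0$, they converge to an admissible descent that minimizes $\Phi$. Convergence is understood after rescaling time to $[0,1]$.

Every descent has $x(0)\in\operatorname{int}K$, because $x(0)=x(t)+t(\|v_0\|\nu+O(t))$ and $\nu\in\operatorname{int}K$. For small $\varepsilon$, the perturbed minimizers thus have no contact with the lowered cone on a common initial interval. Each also has no contact near its final time.

*1) Maximum principle.* We use the maximum principle for autonomous free-time problems with a Lipschitz state constraint ([12], Chap. 9, in particular Theorem 9.5.1). For the perturbed problem, with control $(mu,\Gamma)$, it provides $\lambda_0\ge0$, a finite measure $\mu\ge0$ on the contact set, and costates $(-\dot p,p,\eta)$ for $(x,\dot x,m)$, not all zero, such that

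$$\ddot p=n\mu,\qquad \dot\eta=p\cdot u/m$$

Here $n(t)\in K^*$, $e_1\cdot n=1$, and $n\cdot(x+\varepsilon e_1)=0$ for $\mu$-almost every $t$. The control maximizes the Hamiltonian

$$-\dot p\cdot\dot x+p\cdot(u-ge_1)-\eta\Gamma$$

whose value is a.e. a constant $H$. With $b=\dot p(0)$ and $N_E$ the normal cone, the transversality conditions are

$$(-b,H)\in\lambda_0\nabla\Phi(x(0),T)+N_E(x(0),T),\qquad \eta(T)\ge0$$

In addition, $\eta(T)(m(T)-m_{\rm dry})=0$ in case i, and $\eta(T)\ge\lambda_0$ in case ii.

Set $\theta=m\eta$. These conditions give M2–M4, except for the last equality of M3 in case ii. That equality holds in the limit by hypothesis. Convexity of $\Phi$ gives Eq. (4).

Suppose that $(p,\theta)\equiv0$. Then $\mu=e_1\cdot\ddot p=0$, $b=0$, and $H=0$. Also $\lambda_0=0$, by Eq. (4) in case i and by $\eta(T)\ge\lambda_0$ in case ii. This is impossible, so we may normalize

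$$\int_0^Tf\,dt+\theta(T)=1 \tag{A1}$$

*2) Convexity of the primer norm.* This step follows the idea of [6]. Let $t_c$ be a contact time with $p(t_c)\ne0$. The function $n(t_c)\cdot(x(t)+\varepsilon e_1)$ is nonnegative and vanishes at $t_c$. Near $t_c$, its second derivative is $\sigma\,n(t_c)\cdot p/f-g$. If $n(t_c)\cdot p(t_c)\le0$, this derivative is negative near $t_c$, which is impossible at a minimum. Hence $p\cdot\ddot p\ge0$.

On $\{f>0\}$ it follows that

$$f\ddot f=\|\dot p\|^2-\dot f^2+p\cdot\ddot p\ge0$$

A continuous nonnegative function that is locally convex wherever it is positive is convex. This proves M1.

*3) Uniform bounds.* Equation (A1) and $\dot\eta=\sigma f/m$ bound $\theta$. Since $p$ is affine on a common initial interval, Eq. (A1) also bounds $p(0)$ and $b$. Then M4 at $t=0$ bounds $H$. At $t=T$, M4 gives

$$H\ge(\kappa-1)g\,f(T)-\rho_2\theta(T)/m_{\rm dry}$$

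Thus $f(T)$ is bounded, and convexity bounds $f$ on all of $[0,T]$.

The function $e_1\cdot p$ is convex and uniformly bounded, with bounded initial slope. Hence $\mu$ is uniformly bounded on compact subsets of $[0,T)$, and so is the variation of $\dot p$. Finally, $\lambda_0$ is bounded. In case i this follows from Eq. (4), evaluated at a fixed point of $E$ where $\Phi$ is below its minimum over admissible descents. In case ii it follows from $\lambda_0\le\eta(T)$.

*4) Passage to the limit.* By the theorems of Arzelà–Ascoli and Helly, there is a subsequence along which $\theta$ converges uniformly, $p$ converges boundedly and locally uniformly, $\dot p$ converges a.e., and $b$, $H$, and $\lambda_0$ converge. The measures $\ddot p$ converge locally weak-*. Conditions M1–M4 and Eqs. (4) and (A1) pass to the limit. For M2, note that its identities are affine in the controls, with coefficients that converge boundedly a.e. Equation (A1) shows that the limit is nontrivial.

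It remains to prove M5. For a perturbed multiplier and any $y$ with Lipschitz derivative and $y(T)=\dot y(T)=0$, two integrations by parts give

$$\int_0^Tp\cdot\ddot y\,dt=b\cdot y(0)-p(0)\cdot\dot y(0)+\int n\cdot y\,d\mu \tag{A2}$$

The last term is nonnegative if $y$ takes values in $K$. Rescale such a $y$ to the perturbed duration and apply dominated convergence. This gives the inequality in M5.

For the perturbed minimizer itself, $n\cdot x=-\varepsilon$ at contacts, so the last term of Eq. (A2) is nonpositive. In the limit we obtain the reverse inequality for $y=x$, and hence equality. □
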